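# When Does a Proactive Detector Catch a Budgeted Attacker? A Maximum-Entropy Law for Light-Tailed Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proactive Neyman-Pearson detector of Hu, Chen and Zhu knows the attacker's strategy and raises an alarm when the likelihood ratio of the distorted messages exceeds a threshold $\beta$. We ask how its detection rate evolves over $n$ stages when the attacker spends a Kullback-Leibler budget $nr$ optimally. We assume an atomless message space and a log-likelihood ratio whose upper tail is bounded or rapidly decaying. Let $\beta\ge1$, and let $r$ lie strictly between zero and the Rényi divergence $D$ of order $1/(1+\beta)$ between the clean distributions. We prove that the detection rate at stage $\tau n$ converges to $(e^{\xi\tau}-1)/(e^{\xi}-1)$, where $\xi$ depends only on $r/D$. The rescaled time at which an abnormal user is exposed for good converges to the maximum-entropy law on $[0,1]$ with mean $r/D$. The expected number of false alarms stays bounded. We also determine the optimal number of missed detections up to $o(1)$. It has no $\sqrt n$ term, a logarithmic term, and an explicit constant.

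## I. Introduction

A persistent intruder has to decide when to hide as well as how. If he cannot afford to disguise his traffic throughout a campaign, he may protect a few sessions to the end, protect all of them for a fixed period, or do something in between. These choices can give the same average detection rate and very different delays.

Hu, Chen and Zhu [1] model evasion as a game in which an attacker (he) stands between a user (it) and a detector (she). The attacker sees whether the user is normal or abnormal. He may distort the messages of both types, at a Kullback-Leibler (KL) cost. Their *proactive* detector anticipates the distortion and thresholds her posterior belief. For repeated observations, they optimize the attacker's cost one stage at a time and plot the detection rate against the stage. They mention minimizing the sum of the stage costs, but do not analyze that problem.

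In this work we ask what this learning curve looks like when the attacker plans the whole horizon under a total budget. The leading-order payoff does not answer the question. Hiding costs a fixed amount $D$ per stage, so all laws of the hiding time with the right mean are equally good to that order.

We show that the lower-order terms select a single law. Suppose that messages are atomless, the log-likelihood ratio is light-tailed, and the threshold is at least one. If the budget pays for only part of the horizon, then every attack within $o(1)$ of the optimum exposes the user at an asymptotically truncated exponential time. The limiting curve is concave if the attacker can pay for less than half of the horizon, straight at exactly half, and convex beyond. The message distributions and the threshold affect it only through $D$.

Our contributions are this limit law and the expansion of the attacker's value on which it rests. The expansion holds up to $o(1)$, over all history-dependent attacks, and allows stage-dependent rewards. Differentiating it with respect to the reward at one stage gives the detection rate at that stage.

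Section II formulates the problem and Section III states the results. Section IV evaluates them on two examples, and Section V concludes. The proofs are in the appendix.

### A. Related Works

Minimax tests over KL neighborhoods are studied in [2], [3]. Detection games with distortion under both hypotheses [4], or with a costly choice of distribution [5], have been analyzed at the level of error exponents. These works concern one terminal decision. Ekmekci et al. [6] describe belief dynamics under costly manipulation in a discounted stopping game, where one type takes a hidden action. Bash, Goeckel and Towsley [7] find a logarithmic gain from hiding the time of a covert transmission, which resembles the logarithmic term below.

Since the detector responds to a known strategy, our problem is one of costly Bayesian persuasion [8]. Its leading term is of the concavification type found by Aumann and Maschler [9], and we claim no novelty for that principle. In finite repeated games with incomplete information the error term is $O(\sqrt n)$. It can be of order $\sqrt n$, logarithmic, or bounded [10], [11]. Those results do not cover KL costs with a discontinuous stage payoff. We know of no earlier determination of the lower-order terms or of the exposure time in the present game.

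Several tools are borrowed. Conjugating the value in the belief follows De Meyer [12]. The first of our two constants is an $L$-number of Lorden [13]. It is also the limiting probability that Hinkley's change-point estimator is exact [14]. The second comes from the classical description of an optimal stopping boundary by the extremum of a random walk [15].

## II. Problem Formulation

Let $M$ be a Polish message space with an **atomless** $\sigma$-finite reference measure. A normal user ($H_0$) and an abnormal user ($H_1$) generate i.i.d. messages from distinct laws $F_0$ and $F_1$, with positive densities $f_0$ and $f_1$. Write
$$L=\ln(f_1/f_0),\qquad L_j=L(m_j),\qquad S_k=L_1+\dots+L_k,\qquad S_0=0 .$$
The variable $L$ may be discrete. We denote the binary entropy in nats by $h$.

### A. The Threat Model

An *attack* is a pair $\Sigma=(\Sigma_0,\Sigma_1)$ of laws on $M^n$. Here $\Sigma_i$ is the law of the delivered messages under $H_i$, and it may have arbitrary dependence across stages. The lying cost is
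$$K(\Sigma)=\mathrm{KL}(\Sigma_0\|F_0^{\otimes n})+\mathrm{KL}(\Sigma_1\|F_1^{\otimes n}). \tag{1}$$
By the chain rule, this is the expected sum of the stage divergences of [1], with each type charged along its own histories. We consider attacks of finite cost and write $\sigma_i$ for the density of $\Sigma_i$ and of its marginals.

### B. Detector's Decision Rule

The proactive detector knows $\Sigma$. She raises an alarm at stage $t$ exactly when
$$\sigma_1(m_1,\dots,m_t)>\beta\,\sigma_0(m_1,\dots,m_t). \tag{2}$$
The threshold is $\beta=\frac{p(H_0)}{p(H_1)}\left(\frac1\alpha-1\right)$, where $\alpha$ is her bound on the posterior probability of a false alarm. As in the attacker's optimization in [1], the rejection region moves with the attack, and a tie is not a detection. Observation continues after an alarm.

Let $P_D^t$ and $P_F^t$ be the probabilities of (2) under $\Sigma_1$ and $\Sigma_0$. The attacker maximizes the expected number of missed detections:
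$$N(\Sigma)=\sum_{t=1}^n(1-P_D^t),\qquad N_n^*(r)=\sup\{N(\Sigma):K(\Sigma)\le nr\}. \tag{3}$$

**Definition 1.** A sequence of attacks, one for each horizon $n$, is *asymptotically optimal at rate $r$* if $K\le nr$ and $N=N_n^*(r)-o(1)$.

### C. The Decoy Attack

Put
$$\theta=\frac{\beta}{1+\beta},\qquad \gamma=\int f_0^{1-\theta}f_1^{\theta},\qquad D=-\frac{\ln\gamma}{\theta},\qquad g=\frac{f_0^{1-\theta}f_1^{\theta}}{\gamma}. \tag{4}$$
Then $0<\gamma<1$, and $D$ is the Rényi divergence $D_{1-\theta}(f_0\|f_1)$. Let $G$ be the law with density $g$. We will often use
$$f_0=\gamma g\,e^{-\theta L},\qquad f_1=\gamma g\,e^{(1-\theta)L}. \tag{5}$$
These give the known identity $D=\mathrm{KL}(g\|f_1)+\beta^{-1}\mathrm{KL}(g\|f_0)$; see [16].

For $\beta\ge1$, consider
$$\Sigma_1=G^{\otimes n},\qquad \Sigma_0=\beta^{-1}G^{\otimes n}+(1-\beta^{-1})F_0^{\otimes n}. \tag{6}$$
A fraction $1/\beta$ of the normal users serve as decoys. No alarm is ever raised, and $K\le nD$ by convexity.

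Running (6) for $k$ stages and then ceasing to distort gives $N\ge k$ and $K\le kD$. By Lemma 1 in the appendix, these attacks can be mixed over $k$ at no extra cost. Hence *every* law of $k$ with mean $nr/D$ yields $N\ge nr/D$ within the budget.

## III. The Proactive Detector under Optimal Evasion

**Assumption 1 (Light upper tail).** Either $L$ is essentially bounded above, or $G(L>u+\delta)/G(L>u)\to0$ as $u\to\infty$ for every $\delta>0$.

This covers all finitely valued likelihood ratios and all Gaussian mean shifts. Let
$$d_n=\inf\{u:G(L>u)\le 1/n\}.$$
If $L$ is bounded above, then $d_n\to\operatorname{ess\,sup}L$. In all cases $d_n=O(\ln n)$, by (5) and Markov's inequality.

With i.i.d. messages from the indicated laws, define
$$\begin{aligned}
\ell_0&=G(S_k+kD>0\ \ \forall k\ge1)\cdot F_0(S_k+kD\le0\ \ \forall k\ge1),\\
\ell_1&=\mathbb E_{F_1}\exp\Big(-(1-\theta)\inf_{k\ge0}S_k\Big).
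\end{aligned} \tag{7}$$
Both numbers are positive and finite, as the appendix shows. For $\beta\ge1$ set
$$\Delta_n=\frac{\ln(\ell_0n)}{\beta}+\frac{d_n}{1+\beta}+h(1/\beta)+\ln(\theta\gamma\ell_1). \tag{8}$$
Finally, for $\xi\in\mathbb R$ and $\tau\in[0,1]$, let
$$\Phi_\xi(\tau)=\frac{e^{\xi\tau}-1}{e^\xi-1},\qquad \varphi(\xi)=\ln\int_0^1e^{\xi\tau}d\tau, \tag{9}$$
with $\Phi_0(\tau)=\tau$. The mean of $\Phi_\xi$ is $\varphi'(\xi)$, which increases strictly from $0$ to $1$.

### A. The Learning Curve

**Theorem 1.** *Let Assumption 1 hold, let $\beta\ge1$ and $0<r<D$, and define $\xi$ by $\varphi'(\xi)=r/D$. Then*
$$D\,N_n^*(r)=nr+\Delta_n+\frac{\varphi(\xi)-\xi r/D}{\beta}+o(1). \tag{10}$$
*Every sequence of attacks that is asymptotically optimal at rate $r$ has the following properties.*

1. *$\max_{1\le t\le n}|P_D^t-\Phi_\xi(t/n)|\to0$.*
2. *$\sum_{t=1}^nP_F^t=O(1)$.*
3. *Let $T$ be the last stage without an alarm, or $0$ if there is none. Under $H_1$, $T/n$ converges in distribution to $\Phi_\xi$, and the expected number of alarms before $T$ is $O(1)$.*

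**Remark.** The quantity $\varphi(\xi)-\xi r/D$ is the differential entropy of $\Phi_\xi$. It is the largest entropy of any law on $[0,1]$ with mean $r/D$. Informally, the time at which a decoy returns to normal behavior can be read from its messages up to a bounded error. Randomizing that time therefore lowers the KL cost by about its entropy. The decoys have mass $1/\beta$, which explains the factor in (10). The proof does not assume that attacks have this form.

### B. The Penalized Game

Theorem 1 follows from an expansion for the game with stage-dependent rewards. For $z\in\mathbb R^n$ and $v\ge0$, let
$$\Pi_n(z,v)=\sup_\Sigma\Big\{\sum_{t=1}^n\big[(D+z_t)(1-P_D^t)+vP_F^t\big]-K(\Sigma)\Big\}, \tag{11}$$
and write $\zeta_t=z_1+\dots+z_t$, with $\zeta_0=0$.

**Theorem 2.** *Let Assumption 1 hold and let $\beta\ge1$. Fix $Z<\infty$ and $v\in[0,\beta D/4]$. For any vectors $z=z^{(n)}$ with $\sum_t|z_t|\le Z$ and $z_t\ge-D/2$, we have $\Pi_n(z,v)=\Delta_n+O(1)$ and*
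$$\Pi_n(z,0)=\Delta_n+\frac1\beta\ln\Big(\frac1n\sum_{t=1}^ne^{\beta\zeta_t}\Big)+o(1). \tag{12}$$

**Remark.** The summed cost of [1] is $\sum_tP_D^t+\lambda K=n-N+\lambda K$. Theorem 2 with $z=0$ gives $DN-K\le\Delta_n+o(1)$ for all attacks. For fixed $\lambda>1/D$, any attack at least as good as truthful delivery therefore has $N=O(\ln n)$. For fixed $\lambda<1/D$, any attack at least as good as (6) has $n-N=O(\ln n)$. All budget rates in $(0,D)$ correspond to the narrow window $1/\lambda=D+\xi/(\beta n)$. This is why the constant-order term decides the curve.

### C. Thresholds Below One

If $\beta<1$, the prior alone would trigger an alarm. By (2), at most a fraction $\beta$ of the abnormal users can then be hidden at any stage. The same curve governs that fraction.

**Proposition 1.** *Let Assumption 1 hold, let $0<\beta<1$ and $0<r<\beta D$, and define $\xi$ by $\varphi'(\xi)=r/(\beta D)$. Every sequence of attacks that is asymptotically optimal at rate $r$ satisfies*
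$$P_D^t\to1-\beta+\beta\,\Phi_\xi(\tau)\qquad\text{whenever } t/n\to\tau\in(0,1].$$

## IV. Case Study: Intrusion Detection Evasion

### A. The Log-in Feature

The case study of [1] uses log-in failure rates of $0.292$ for normal users and $0.966$ for abnormal users, with $\beta=6.533$. To make the messages atomless, let each record also carry an independent continuous field with the same law for both types.

Then $D\approx0.154$ nats, and $G$ has failure rate about $0.942$. By comparison, imitating a normal user outright costs $\mathrm{KL}(f_0\|f_1)\approx1.80$ nats per stage. Theorem 1 gives the following limiting detection rates.

| Budget rate $r$ | $\xi$ | stage $n/4$ | stage $n/2$ | stage $3n/4$ |
|---|---|---|---|---|
| $D/4$ | $-3.59$ | 0.61 | 0.86 | 0.96 |
| $D/2$ | $0$ | 0.25 | 0.50 | 0.75 |
| $3D/4$ | $3.59$ | 0.04 | 0.14 | 0.39 |

### B. A Gaussian Feature

Let $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(a,1)$ with $a>0$, and let $\beta\ge1$. Then
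$$D=\frac{a^2}{2(1+\beta)},\qquad d_n=a\sqrt{2\ln n}+\big(\theta-\tfrac12\big)a^2+o(1).$$
The table is unchanged. For $0<r<D$, the value is
$$D\,N_n^*(r)=nr+\frac{\ln n}{\beta}+\frac{a\sqrt{2\ln n}}{1+\beta}+\text{const}+o(1).$$

## V. Conclusion

For atomless messages with a light-tailed log-likelihood ratio, we have found the limiting learning curve of the proactive detector against an attacker who can pay for only part of the horizon. For $\beta\ge1$ it is the maximum-entropy distribution function allowed by the budget. The selection happens at constant order, so the result concerns attacks within $o(1)$ of the optimum. We have not treated heavier tails, purely finite message spaces, convergence rates, or a detector who does not know the attack.

## References

[1] Y. Hu, J. Chen, and Q. Zhu, "Game-theoretic Neyman-Pearson detection to combat strategic evasion," arXiv:2206.05276.

[2] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Trans. Inf. Theory*, 2009.

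[3] G. Gül, "Asymptotically minimax robust likelihood ratio test," arXiv:2602.08174.

[4] B. Tondi, N. Merhav, and M. Barni, "Detection games under fully active adversaries," arXiv:1802.02850.

[5] S. Yasodharan and P. Loiseau, "Nonzero-sum adversarial hypothesis testing games," arXiv:1909.13031.

[6] M. Ekmekci, L. Gorno, L. Maestri, J. Sun, and D. Wei, "Learning from manipulable signals," arXiv:2007.08762.

[7] B. A. Bash, D. Goeckel, and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," arXiv:1403.1013.

[8] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, 2011.

[9] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[10] S. Zamir, "On the relation between finitely and infinitely repeated games with incomplete information," *Int. J. Game Theory*, 1971.

[11] F. Sandomirskiy, "On repeated zero-sum games with incomplete information and asymptotically bounded values," arXiv:1509.01727.

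[12] B. De Meyer, "Repeated games, duality and the central limit theorem," *Math. Oper. Res.*, 1996.

[13] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, 1977.

[14] D. V. Hinkley, "Inference about the change-point in a sequence of random variables," *Biometrika*, 1970.

[15] D. A. Darling, T. Liggett, and H. M. Taylor, "Optimal stopping for partial sums," *Ann. Math. Statist.*, 1972.

[16] T. van Erven and P. Harremoës, "Rényi divergence and Kullback-Leibler divergence," *IEEE Trans. Inf. Theory*, 2014.

## Appendix

In Sections A–C, $\beta>0$ is arbitrary, Assumption 1 holds, and $z,v$ satisfy the bounds in Theorem 2. Put $\kappa_t=D+z_t$. An unmarked $\mathbb E$ refers to i.i.d. messages with law $G$. Positive constants $c,C$ depend only on $f_0,f_1,\beta,Z$.

### A. A Scalar Recursion

A *continuation from stage $t$* is a pair $\nu=(\nu_0,\nu_1)$ of nonnegative functions of $(m_{t+1},\dots,m_n)$ with total integral one. It is a joint law of the type and the remaining messages. Its prior is $p(\nu)=\int\nu_1$, and $p_j$ denotes the posterior probability of $H_1$ after stage $j$. Define
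$$U_t(\nu)=\sum_{j>t}\mathbb E_\nu\,\pi_j(p_j)-\sum_{i=0,1}\int\nu_i\ln\frac{\nu_i}{f_i^{\otimes(n-t)}},$$
where
$$\pi_j(p)=\kappa_jp\,\mathbf 1\{p\le\theta\}+v(1-p)\mathbf 1\{p>\theta\}.$$
Let $J_t(p)=\sup\{U_t(\nu):p(\nu)=p\}$. Each $J_t$ is bounded, $J_n=h$, and truthful delivery gives $J_t\ge0$.

An attack corresponds to $\nu=(\sigma_0,\sigma_1)/2$, for which (2) reads $p_t>\theta$. The prior $1/2$ only records the equal weights in (1), since the detector's own prior is absorbed in $\beta$. Thus $\Pi_n(z,v)=2J_0(1/2)-2\ln2$.

**Lemma 1.** *Each $J_t$ is concave. The set of pairs $(N,K)$ attained by attacks is convex.*

*Proof.* The case $t=n$ is clear. For $t<n$, take continuations $\nu,\nu'$ with finite payoffs, and let $\omega\in[0,1]$. Their masses, stagewise miss and false alarm probabilities, and entropy terms are integrals over the first message $m$. Each integrand depends only on the slice of the continuation at $m$.

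The reference measure is atomless. Lyapunov's convexity theorem therefore gives a set $E\subset M$ carrying the fraction $\omega$ of each of these finitely many integrals. Use $\nu$ for $m\in E$ and $\nu'$ otherwise. All the listed quantities are then averaged with weights $\omega$ and $1-\omega$. ∎

Define
$$W_t(x)=\sup_{0\le p\le1}e^{J_t(p)+(p-\theta)x},\qquad \rho_t=e^{J_t(\theta)}.$$
Let $W_t^-$ and $W_t^+$ be the same supremum over $p\le\theta$ and over $p\ge\theta$. All three functions are convex. If $-x_t$ is a supergradient of $J_t$ at $\theta$, then $W_t$ attains its minimum $\rho_t$ at $x_t$, and
$$W_t^-(x)=W_t(x\wedge x_t)=\inf_{x'\le x}W_t(x'),\qquad W_t^+(x)=W_t(x\vee x_t).$$
A supergradient of $J_0$ at $1/2$ likewise gives
$$\Pi_n(z,v)=2\inf_x\big[\ln W_0(x)+(\theta-\tfrac12)x\big]-2\ln2. \tag{13}$$

Write $e_-(x)=e^{-\theta x}$ and $e_+(x)=e^{(1-\theta)x}$. By (5), both are fixed by the operator $V\mapsto\gamma\mathbb EV(\cdot+L)$. Define the quiet and alarm branches
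$$Q_t(x)=e^{\theta\kappa_t}W_t^-(x+\kappa_t),\qquad A_t(x)=e^{(1-\theta)v}W_t^+(x-v).$$

**Lemma 2.** *We have $W_n=e_-+e_+$ and*
$$W_{t-1}(x)=\gamma\,\mathbb E\max\{Q_t,A_t\}(x+L). \tag{14}$$

*Proof.* The first claim is the identity $\sup_p[h(p)+px]=\ln(1+e^x)$.

Put $\Omega=\max\{Q_t,A_t\}$. Since $J_t$ is continuous at $\theta$,
$$\ln\Omega(x)=\sup_{\nu'}\big[\pi_t(p(\nu'))+U_t(\nu')+(p(\nu')-\theta)x\big].$$
Decompose a continuation $\nu$ from stage $t-1$ into the density $q$ of its first message and the conditional continuations $\nu^m$, with priors $p^m$. By (5),
$$U_{t-1}(\nu)+(p(\nu)-\theta)x=\int q\Big[\pi_t(p^m)+U_t(\nu^m)+(p^m-\theta)(x+L)+\ln\frac{\gamma g}{q}\Big].$$
The right side is at most $\int q\ln(\gamma g\,\Omega(x+L)/q)$. By Jensen's inequality this is at most $\ln(\gamma\mathbb E\,\Omega(x+L))$. The last quantity is finite because $\Omega$ is bounded by a multiple of $e_-+e_+$.

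For the converse, $\ln\Omega$ is a supremum of affine functions with bounded slopes, so a countable subfamily has the same supremum. Let $\ln\Omega_k$ be the maximum of the first $k$ members. Take $q\propto g\,\Omega_k(x+L)$. After message $m$, use the first of those $k$ continuations that attains the maximum at $x+L(m)$. The displayed integral then equals $\ln(\gamma\mathbb E\,\Omega_k(x+L))$. Monotone convergence finishes the proof. ∎

**Lemma 3.** *Put $\bar\rho_t=e^{\theta\kappa_t}\rho_t$. Then*
$$\max\{\rho_t,e_\pm\}\le W_t^\pm\le\rho_t+e_\pm, \tag{15}$$
$$\bar\rho_t\le Q_t\le\bar\rho_t+e_-,\qquad e_+\le A_t\le e^{-\theta D/4}\bar\rho_t+e_+, \tag{16}$$
$$e^{\theta z_t}\rho_t\le\rho_{t-1}\le e^{\theta z_t}\rho_t+2. \tag{17}$$

*Proof.* The lower bounds in (15) come from $p\in\{0,\theta,1\}$.

Call $V$ *regular* if $V-e_-$ is nondecreasing and $V-e_+$ is nonincreasing. The function $W_n$ is regular. Suppose that $W_t$ is regular. Then $W_t^--e_-$ is nondecreasing, and so is
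$$Q_t-e_-=e^{\theta\kappa_t}(W_t^--e_-)(\cdot+\kappa_t).$$
Since $Q_t$ is nonincreasing, it is regular. By symmetry, $W_t^+-e_+$ is nonincreasing and $A_t$ is regular. Maxima and the operator in (14) preserve regularity, so $W_{t-1}$ is regular.

Letting $x\to+\infty$ in $W_t^--e_-$ and $x\to-\infty$ in $W_t^+-e_+$ gives the upper bounds in (15). Then (16) follows, because $(1-\theta)v\le\theta D/4\le\theta\kappa_t-\theta D/4$.

Finally, (14) and (16) give $\gamma\bar\rho_t\le W_{t-1}\le\gamma\bar\rho_t+e_-+e_+$. Since $\gamma\bar\rho_t=e^{\theta z_t}\rho_t$, evaluating the upper bound at $0$ yields (17). ∎

The function $A_t$ is convex, nondecreasing and unbounded, and its minimum is below $\bar\rho_t$. Hence there is a unique $b_t$ with $A_t(b_t)=\bar\rho_t$, and $b_t>x_t$. By (16),
$$B_t:=e_+(b_t)/\rho_t\in[c,C].$$
To the left of $b_t$ we have $A_t\le Q_t$. To the right we have $Q_t=\bar\rho_t$. So (14) becomes
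$$W_{t-1}=\mathcal P_tW_t^-+R_t, \tag{18}$$
where
$$\mathcal P_tV(x)=e^{\theta z_t}\,\mathbb EV(x+L+\kappa_t),\qquad R_t(x)=\gamma\,\mathbb E\big(A_t(x+L)-\bar\rho_t\big)_+ .$$
Note that $\mathcal P_te_-=e_-$ and that $R_t$ is nondecreasing.

### B. Four Estimates

The natural scale of $\rho_t$ is $\mu_n$, defined by $\mu_n^{1+\beta}=ne^{\theta d_n}$. It satisfies $\mu_n\ge cn^{1-\theta}$. Put $y_t=e^{\theta\zeta_t}\rho_t/\mu_n$. By (17) and $\rho_n\le2$,
$$0\le y_{t-1}-y_t\le C/\mu_n,\qquad y_n\le C/\mu_n. \tag{19}$$

The first estimate says that $R_t$ acts as a sharp barrier at $b_t-d_n$. It is the only place where Assumption 1 is used.

**Lemma 4.** *For each $\delta>0$ we have $nG(L>d_n-\delta)\to\infty$. Moreover, uniformly in $t$,*
$$\frac{nR_t(b_t-d_n-\delta)}{\rho_t}\to0,\qquad \frac{nR_t(b_t-d_n+\delta)}{\rho_t}\to\infty .$$

*Proof.* We first show that
$$nG(L>d_n-\delta)\to\infty,\qquad n\,\mathbb E\big[e^{L-d_n};L>d_n+\delta\big]\to0 .$$
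If $L$ is bounded above, both follow from $d_n\to\operatorname{ess\,sup}L$. Otherwise $d_n\to\infty$. The first limit then follows from $G(L>d_n-\delta/2)>1/n$ and Assumption 1. For the second, Assumption 1 gives $G(L>d_n+j\delta)\le\varepsilon_n^j/n$ for all $j\ge1$, with $\varepsilon_n\to0$. The quantity is thus at most $\sum_{j\ge1}e^{(j+1)\delta}\varepsilon_n^j\to0$.

By (16), there is a constant $u_0>0$ with $A_t(b_t-u_0)\le(1-c)\bar\rho_t$. Convexity and (16) now give
$$c\rho_tu\le A_t(b_t+u)-\bar\rho_t\le C\rho_te^u\qquad(u\ge0).$$
Insert these bounds in the definition of $R_t$. For the lower bound, restrict to the event $L>d_n-\delta/2$. ∎

For positive weights $w=(w_{t+1},\dots,w_s)$, define
$$\Lambda_i=\prod_{j=i}^s\frac{f_0(m_j)}{g(m_j)},\qquad Y=\max_{t<i\le s}w_i\Lambda_i,\qquad \Psi(w)=\mathbb EY .$$

**Lemma 5.** *Let $0\le t<s\le n$, let $a_{t+1},\dots,a_s$ be real numbers, and put $w_i=e^{\theta(\zeta_{i-1}-a_i)}/\mu_n$.*

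*(a) We have $y_t\le y_s+\Psi(w)+C\mu_n^{-1}\sum_iR_i(a_i)$.*

*(b) If $R_i(a_i)\ge e_-(a_i)$ for all $i$, then $y_t\ge\mathbb E\max\{y_s,Y\}$.*

*Proof.* Let $\mathcal P_i^aV(x)=\mathcal P_iV(x\wedge a_i)$. Since $W_{i-1}^-(x)\le W_{i-1}(x\wedge a_i)$, equation (18) gives
$$W_{i-1}^-\le\mathcal P_i^aW_i^-+R_i(a_i).$$

Under the hypothesis of (b), (15) and (18) give, for $x>a_i$,
$$W_{i-1}(x)\ge e^{\theta z_i}\rho_i+e_-(a_i)\ge\mathcal P_iW_i^-(a_i).$$
Together with (18) for $x\le a_i$, this shows $W_{i-1}\ge\mathcal P_i^aW_i^-$ everywhere. The right side is nonincreasing, so $W_{i-1}^-\ge\mathcal P_i^aW_i^-$.

For $x\ge a_{t+1}$, iteration gives
$$\mathcal P_{t+1}^a\cdots\mathcal P_s^aV(x)=e^{\theta(\zeta_s-\zeta_t)}\,\mathbb EV(X),\qquad X=\min_{t<i\le s}\Big[a_i+\sum_{j=i}^s(L_j+\kappa_j)\Big].$$
Since $f_0/g=e^{-\theta(L+D)}$, we have $e^{\theta\zeta_s}e_-(X)=\mu_nY$. Iterate the two inequalities at an $x$ so large that also $W_t^-(x)=\rho_t$. Bounding $W_s^-$ by (15) gives (a) and (b). ∎

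**Lemma 6.** *We have $\ell_0>0$ and*
$$\ell_0(s-t)\min_iw_i\le\Psi(w)\le\|w\|_1,\qquad |\Psi(w)-\Psi(w')|\le\|w-w'\|_1 .$$
*For each fixed $C'$, we have $\Psi(w)=\ell_0\|w\|_1+o(1)$ uniformly over weights of length at most $n$ that satisfy $1/C'\le nw_i\le C'$ and $n\sum_i|w_{i+1}-w_i|\le C'$.*

*Proof.* The upper bound and the Lipschitz bound follow from $\mathbb E\Lambda_i=1$.

Let $I$ be the smallest maximizing index in $Y$. Let $\mathbb P^{(i)}$ draw $m_j$ from $G$ for $j<i$ and from $F_0$ for $j\ge i$. A change of measure gives $\Psi(w)=\sum_iw_i\,\mathbb P^{(i)}(I=i)$. The event $I=i$ says that
$$\theta\sum_{j=l}^{i-1}(L_j+D)>\ln\frac{w_l}{w_i}\quad(l<i),\qquad \theta\sum_{j=i}^{l-1}(L_j+D)\le\ln\frac{w_i}{w_l}\quad(l>i).$$
Under $\mathbb P^{(i)}$ these two walks are independent. Their increments are $\ln(g/f_0)$, so the first drifts to $+\infty$ and the second to $-\infty$. Each therefore stays on its own side of zero with positive probability, which gives $\ell_0>0$. For constant weights $\mathbb P^{(i)}(I=i)\ge\ell_0$. Monotonicity of $\Psi$ then gives the lower bound.

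Now suppose that $1/C'\le nw_l\le C'$ for all $l$, and that $w$ is constant on $[i-k,i+k]\subset(t,s]$. The event $I=i$ and the product event defining $\ell_0$ impose the same conditions on the first $k$ steps of each walk. The later conditions involve bounded levels. They all hold with probability tending to one as $k\to\infty$. So $\mathbb P^{(i)}(I=i)\to\ell_0$ uniformly as $k\to\infty$.

This proves the last claim for step functions with a bounded number of steps. In general, $nw$ is uniformly within $\varepsilon$ of such a function with at most $C'/\varepsilon+1$ steps. The Lipschitz bound completes the proof. ∎

The last estimate identifies the limit of $B_t$. Consider the convex functions $V$ with $e_+\le V\le1+e_+$. The map
$$V\mapsto\gamma\,\mathbb E\max\{1/\gamma,V(\cdot+L)\}$$
preserves this class and contracts the supremum distance by the factor $\gamma$. Let $\widetilde W$ be its fixed point. It is at least $1$ and tends to $1$ at $-\infty$. By convexity it is nondecreasing and takes the value $1/\gamma$ at a unique point $b$.

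**Lemma 7.** *We have $\ell_1<\infty$ and $e_+(b)=B:=1/(\gamma\ell_1)$. Let $v=0$ and $k=\lfloor\ln n\rfloor$. Suppose that $i=i_n\in[0,n-k]$ satisfies $\liminf\rho_i/\mu_n>0$ and $\sum_{j=i}^{i+k}|z_j|\to0$, where $z_0=0$. Then*
$$\rho_i^{-1}W_i\big(x+(1+\beta)\ln\rho_i\big)\to\widetilde W(x)$$
*locally uniformly. If $i\ge1$, then also $B_i\to B$.*

*Proof.* The fixed point equation reads $\widetilde W(x)=\gamma\mathbb E\widetilde W((x+L)\vee b)$. Iterate it $j$ times from $x=b$, and use $\widetilde W=e_++O(1)$ and (5):
$$\frac1\gamma=\gamma^j\,\mathbb E\widetilde W\Big(b+S_j-\min_{0\le l\le j}S_l\Big)=e_+(b)\,\mathbb E_{F_1}e^{-(1-\theta)\min_{l\le j}S_l}+O(\gamma^j).$$
Letting $j\to\infty$ proves the first assertion.

Put $V(x)=\rho_i\widetilde W(x-(1+\beta)\ln\rho_i)$. Then
$$V=\gamma\,\mathbb E\max\{\rho_i/\gamma,V(\cdot+L)\},\qquad e_+\le V\le\rho_i+e_+ .$$
By (17) and $k=o(\mu_n)$, we have $\rho_j=(1+o(1))\rho_i$ uniformly for $i\le j\le i+k$. Hence $\bar\rho_j=(1+o(1))\rho_i/\gamma$ in that range.

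Since $v=0$, (15) and (16) give
$$\big|\max\{Q_j,A_j\}-\max\{\bar\rho_j,W_j\}\big|\le e_- .$$
Therefore a bound $|W_j-V|\le\varepsilon+l\,e_-$ implies
$$|W_{j-1}-V|\le\gamma\max\big\{\varepsilon,|\bar\rho_j-\rho_i/\gamma|\big\}+(l+1)e_- .$$
For large $n$, (15) gives $|W_{i+k}-V|\le2\rho_i+e_-$. After $k$ steps we obtain $|W_i-V|\le o(\rho_i)+(k+1)e_-$, which proves the local convergence.

Finally, $b_i=(1+\beta)\ln(B_i\rho_i)$ with $B_i\in[c,C]$, and $W_i(b_i)=\bar\rho_i$. Thus $\widetilde W((1+\beta)\ln B_i)\to1/\gamma$, and so $B_i\to e_+(b)$. ∎

### C. The Growth of $\rho_0$

**Lemma 8.** *The ratio $\rho_0/\mu_n$ stays bounded away from $0$ and $\infty$. If $v=0$, then*
$$\rho_0^{1+\beta}=(1+o(1))\,(1+\beta)\,\ell_0B^{-\beta}e^{\theta d_n}\sum_{i=1}^ne^{\beta\zeta_i}. \tag{20}$$

*Proof.* Fix a small $\eta>0$. Constants $C_\eta$ may also depend on $\eta$.

*Step 1: the final stages.* Suppose that $y_t<\eta$ for some $t<n$. By (19), $\bar\rho_i\le C\eta\mu_n\le\mu_n/2$ for all $i>t$. Define $a$ by $e_+(a+d_n-1)=\mu_n$, so that $e_-(a)=e^{-\theta}\mu_n/n$. Since $A_i\ge e_+$, Lemma 4 gives, for large $n$,
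$$R_i(a)\ge\tfrac12\gamma\mu_n\,G(L>d_n-1)\ge e_-(a).$$
Lemma 5(b) with $s=n$ and $a_i=a$, together with Lemma 6, yields $\eta>y_t\ge c(n-t)/n$.

For $\eta<c$ it follows that $y_0\ge\eta$. From now on let $s$ be the last index with $y_s\ge\eta$. By the bound just proved and (19),
$$n-s\le C\eta n+1,\qquad y_s=\eta+o(1). \tag{21}$$

*Step 2: the other stages.* Fix $\delta>0$ and let $t<s$. The levels $a_i=b_i-d_n\mp\delta$ produce the weights $e^{\pm\theta\delta}w_i^*$ in Lemma 5, where
$$w_i^*=\frac1n\,e^{\beta\zeta_i-\theta z_i}(B_iy_i)^{-\beta}\le\frac{C_\eta}{n}\qquad(i\le s).$$

Take first $a_i=b_i-d_n-\delta$. By Lemma 4 and $y_i\le y_t$, the last term in Lemma 5(a) is $o(1)\,y_t$. Hence
$$(1-o(1))\,y_t\le y_s+e^{\theta\delta}\Psi(w^*_{t+1},\dots,w^*_s).$$
In particular $\eta\le y_0\le C_\eta$ for large $n$. This is the first assertion.

Now take $a_i=b_i-d_n+\delta$. We have $e_-(a_i)\le C_\eta\mu_n/n$ and $\rho_i\ge c\eta\mu_n$. By Lemma 4, Lemma 5(b) applies for large $n$ and gives
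$$y_t\ge y_s+e^{-\theta\delta}\Psi(w^*_{t+1},\dots,w^*_s)-\mathbb E\min\{y_s,Y\}.$$
The sequence $\Lambda_s,\Lambda_{s-1},\dots$ is a nonnegative martingale of mean one. The maximal inequality gives $\mathbb P(Y>u)\le C_\eta/(nu)$, so the last term is $o(1)$. Since $\delta$ is arbitrary,
$$y_t=y_s+\Psi(w^*_{t+1},\dots,w^*_s)+o(1)\qquad\text{uniformly in }t<s. \tag{22}$$

*Step 3: integration.* Let $v=0$ and $k=\lfloor\ln n\rfloor$. All but $O(k^2)$ indices $i\le s$ satisfy $i\le n-k$ and $\sum_{j=i}^{i+k}|z_j|\le1/k$. By Lemma 7, $B_i\to B$ uniformly over these indices. Hence $\|w^*-w'\|_1\to0$, where
$$w_i'=\frac1n\,e^{\beta\zeta_i}(By_i)^{-\beta}\qquad(i\le s).$$
On this range $y_i$ is monotone and lies in $[\eta,C_\eta]$, and $\zeta_i$ has total variation at most $Z$. So the last claim of Lemma 6 applies to $w'$. By (22),
$$\tilde y_t:=y_s+\ell_0\sum_{t<i\le s}w_i'=y_t+o(1)$$
uniformly in $t\le s$. The mean value theorem now gives, uniformly in $1\le i\le s$,
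$$\tilde y_{i-1}^{1+\beta}-\tilde y_i^{1+\beta}=(1+o(1))\,(1+\beta)\,\ell_0B^{-\beta}\,\frac{e^{\beta\zeta_i}}{n}.$$
Summing and using (21), we obtain
$$\limsup_{n\to\infty}\Big|\,y_0^{1+\beta}-(1+\beta)\,\ell_0B^{-\beta}\,\frac1n\sum_{i=1}^ne^{\beta\zeta_i}\Big|\le C\eta .$$
Let $\eta\to0$. Since $y_0=\rho_0/\mu_n$ and the average is bounded below, this is (20). ∎

### D. Proof of Theorem 2

By (18), $W_{t-1}\ge\mathcal P_tW_t^-$. The right side is nonincreasing, so $W_{t-1}^-\ge\mathcal P_tW_t^-$. Iterate this $k=\lfloor\ln n\rfloor$ times and use (15). With $\Lambda=f_0^{\otimes k}/g^{\otimes k}$,
$$\begin{aligned}
W_0(x)&\ge\mathbb E\max\{e^{\theta\zeta_k}\rho_k,\;e_-(x)\Lambda\}\\
&\ge e^{\theta\zeta_k}\rho_k\,G^{\otimes k}(\Lambda\le1)+e_-(x)\,F_0^{\otimes k}(\Lambda>1).
\end{aligned}$$
Both probabilities tend to one by the law of large numbers. By (19) and Lemma 8, $e^{\theta\zeta_k}\rho_k=(1-o(1))\rho_0$. Together with (15), this shows that, uniformly on $\mathbb R$,
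$$(1-o(1))(\rho_0+e_-)\le W_0\le\rho_0+e_-+e_+ .$$

Substitute $x=u-\theta^{-1}\ln\rho_0$ in (13). For each fixed $u$ the term $e_+$ is negligible. Since $\theta\ge1/2$,
$$\inf_u\big[\ln(1+e^{\theta u})-u/2\big]=h\big(1/(2\theta)\big).$$
Therefore
$$\Pi_n(z,v)=\frac{\ln\rho_0}{\theta}+2h\Big(\frac1{2\theta}\Big)-2\ln2+o(1).$$
A direct calculation gives
$$2h\Big(\frac1{2\theta}\Big)-2\ln2=h(1/\beta)+\ln\theta-\frac{\ln(1+\beta)}{\beta}.$$
Since $1/\theta=(1+\beta)/\beta$ and $B^{-1}=\gamma\ell_1$, both assertions follow from Lemma 8. ∎

### E. Proof of Theorem 1

For real $\xi$, put $\kappa(\xi)=D+\xi/(\beta n)$. Theorem 2 with $z_t=\xi/(\beta n)$ gives
$$\sup_\Sigma\,[\kappa(\xi)N-K]=\Delta_n+\varphi(\xi)/\beta+o(1). \tag{23}$$
Call a sequence of attacks *$\xi$-optimal* if it attains this supremum up to $o(1)$.

*Step 1: the curve of a $\xi$-optimal sequence.* Let $t/n\to\tau\in[0,1]$, possibly along a subsequence. Add $\varepsilon/\beta$ to the single coordinate $z_t$, where $|\varepsilon|<\beta D/4$. The payoff of the given attack changes by $\varepsilon(1-P_D^t)/\beta$, and it cannot exceed the new supremum. By (12),
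$$\varepsilon(1-P_D^t)\le\ln\big[\Phi_\xi(\tau)+e^{\varepsilon}(1-\Phi_\xi(\tau))\big]+o(1).$$
Let $n\to\infty$, and then let $\varepsilon\to0$ from each side. This gives $P_D^t\to\Phi_\xi(\tau)$. By compactness of $[0,1]$, property 1 holds for every $\xi$-optimal sequence.

Summing over $t$ gives $N/n\to\varphi'(\xi)$. Since $\Delta_n=o(n)$, also $K/n\to D\varphi'(\xi)$.

*Step 2: the budget.* Now let $\varphi'(\xi)=r/D$. By (23),
$$\kappa(\xi)N_n^*(r)-nr\le\Delta_n+\varphi(\xi)/\beta+o(1).$$
For the reverse inequality, fix $\varepsilon>0$. Take a $(\xi-\varepsilon)$-optimal sequence and a $(\xi+\varepsilon)$-optimal sequence. By Step 1, their costs eventually lie on opposite sides of $nr$. Since $0\le N\le n$ and $0<\varphi'<1$, both satisfy
$$\kappa(\xi)N-K\ge\Delta_n+(\varphi(\xi)-2\varepsilon)/\beta-o(1).$$
Lemma 1 gives an attack with $K=nr$ that satisfies the same bound. As $\varepsilon$ is arbitrary,
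$$\kappa(\xi)N_n^*(r)-nr=\Delta_n+\varphi(\xi)/\beta+o(1).$$
This implies $N_n^*(r)/n\to r/D$, and then (10). It also shows that every asymptotically optimal sequence is $\xi$-optimal, so property 1 holds for it.

*Step 3: false alarms.* Keep $z_t=\xi/(\beta n)$ and take $v=\beta D/4$. By Theorem 2 and $\xi$-optimality,
$$v\sum_tP_F^t\le\Pi_n(z,v)-[\kappa(\xi)N-K]=O(1).$$
This is property 2.

*Step 4: the exposure time.* Let $\mathcal A_t$ be the event (2). Partition $\mathcal A_t\cap\{T>t\}$ by the first stage $j>t$ without an alarm. The $j$-th part is determined by $m_1,\dots,m_j$, and on it $\sigma_1\le\beta\sigma_0$ at stage $j$. Hence
$$0\le P_D^t-\Sigma_1(T<t)=\Sigma_1(\mathcal A_t\cap\{T>t\})\le\beta P_F^t .$$
Summing over $t$ shows that the expected number of alarms before $T$ is $O(1)$. With property 1, it also gives
$$\frac1n\sum_{t=1}^n\big|\Sigma_1(T<t)-\Phi_\xi(t/n)\big|\to0 .$$
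Distribution functions are monotone and $\Phi_\xi$ is continuous. So $T/n$ converges in distribution to $\Phi_\xi$. ∎

### F. Proof of Proposition 1

Here $\theta<1/2$. Let $v=0$, and assume in addition that $\sum_{t\le\ln n}|z_t|\to0$. Put
$$\widehat W(u)=\rho_0^{-1}W_0\big(u+(1+\beta)\ln\rho_0\big).$$
Then (13) becomes
$$\Pi_n(z,0)=(1+\beta)\ln\rho_0+2\inf_u\big[\ln\widehat W(u)-(\tfrac12-\theta)u\big]-2\ln2 .$$
By Lemma 8 and Lemma 7 with $i=0$, $\widehat W\to\widetilde W$ locally uniformly. The bound $\widehat W\ge\max\{1,e_+\}$ confines the infimum to a fixed compact set, so the infimum converges. By (20),
$$\Pi_n(z,0)=\ln\sum_{t=1}^ne^{\beta\zeta_t}+\theta d_n+C_*+o(1),$$
where $C_*$ is a real constant that does not depend on $z$. Use this formula in place of (12).

The perturbations in Step 1 of Section E satisfy the additional condition when $\tau>0$. For a $\xi$-optimal sequence they give
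$$\frac{\varepsilon}{\beta}(1-P_D^t)\le\ln\big[\Phi_\xi(\tau)+e^{\varepsilon}(1-\Phi_\xi(\tau))\big]+o(1).$$
Hence $1-P_D^t\to\beta(1-\Phi_\xi(\tau))$. Bounded convergence gives $N/n\to\beta\varphi'(\xi)$, and so $K/n\to\beta D\varphi'(\xi)$.

Step 2 of Section E now applies with $\varphi'(\xi)=r/(\beta D)$. The right side of (23) becomes $\ln n+\theta d_n+C_*+\varphi(\xi)+o(1)$, and the loss $2\varepsilon/\beta$ becomes $\varepsilon(1+1/\beta)$. It follows that every sequence asymptotically optimal at rate $r$ is $\xi$-optimal, which proves the proposition. ∎
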